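# The Price of Asynchrony in Optimistic Concurrency Control for Unsupervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic concurrency control distributes a clustering algorithm by letting workers propose centers and letting a master reject those that have become redundant. Its overhead has been analyzed when the workers advance in synchronized epochs. We ask how much work can be wasted when the epochs are removed and the timing may depend on the data. Suppose that $N$ points arrive in random order and that a scheduler may keep $W$ proposals waiting for as long as it likes. For DP-means, the worst-case expected number of rejections is $(\frac12+o(1))W\ln^2(N/W)$. The upper bound holds in every metric space and is attained by well-separated clusters on a line. For online facility location, whose distributed implementation is almost the same, the answer is $\Theta(\sqrt{WN})$. The gap comes from an asymmetry in the conflict rule. Making the rule symmetric restores the polylogarithmic bound and keeps a logarithmic approximation guarantee.

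---

Many clustering algorithms scan the data and open a center whenever a point is poorly served. Each decision depends on earlier ones, yet few decisions interfere with one another. Pan, Gonzalez, Jegelka, Broderick and Jordan [1] exploit this through **optimistic concurrency control** (OCC) [2]. Workers test points against a snapshot of the centers, and a master validates the proposed new centers one at a time. The overhead is the number of proposals that the master rejects.

The pattern can be run in two ways. A **bulk-synchronous** execution gives $b$ points to each of $P$ processors and validates all proposals before continuing. For iid data from well-separated clusters, Pan et al. prove that DP-means then rejects at most $Pb$ proposals in expectation, whatever the size of the data set. Their simulations of online facility location (OFL) behave similarly. An **asynchronous** execution lets fast processors run ahead of slow ones. Pan et al. mention this possibility but do not analyze it.

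In this paper we ask how many rejections timing can cause. The time spent on a point may depend on where the point lies and on whether it is proposed, so the points that are delayed need not be a fair sample. We therefore give control of the timing to an adversary that sees every point read so far. We limit the number of waiting proposals, but not how long they wait. Our contributions are:

1. The worst-case number of rejections for asynchronous DP-means, including the leading constant, with no assumption on the geometry of the data.
2. Matching bounds for OFL, showing that it can reject exponentially more proposals than DP-means.
3. Extensions to randomly shuffled data sets, which cover speculative greedy maximal independent set on every graph.
4. A symmetric variant of OFL that satisfies the DP-means rejection bound.

## 1 Asynchronous Optimistic Concurrency Control

The algorithms we study are specified by a **covering relation** on a space $\mathcal X$. For $y\in\mathcal X$, let $\Gamma(y)$ be the set of points that a center at $y$ makes redundant, and write $\Gamma(\mathcal C)=\bigcup_{y\in\mathcal C}\Gamma(y)$. The serial algorithm adds a point to its set of centers $\mathcal C$ exactly when the point is not in $\Gamma(\mathcal C)$. The relation is **symmetric** if $x\in\Gamma(y)$ implies $y\in\Gamma(x)$.

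### 1.1 The Asynchronous Pattern

Number the transactions in the order in which they read the state. Unless stated otherwise, their points $X_1,\dots,X_N$ are iid from an arbitrary distribution $\nu$. Fix an integer $W\ge1$.

> **Algorithm 1: Asynchronous OCC**
>
> Start with no centers and no pending proposals: $\mathcal C=Q=\emptyset$. For $t=1,\dots,N$:
>
> 1. *Read.* If $X_t\notin\Gamma(\mathcal C)$, transaction $t$ is **proposed** and joins $Q$.
> 2. *Validate.* The scheduler removes transactions from $Q$, one at a time. A removed transaction $i$ is **rejected** if $X_i\in\Gamma(\mathcal C)$. Otherwise it is **accepted**, and $X_i$ joins $\mathcal C$.
>
> The scheduler may end a step whenever $|Q|\le W$. It must end step $N$ with $Q=\emptyset$.

The scheduler may use the entire history and private randomness, but not the unread points. As in [1], let $M_N$ and $k_N$ be the numbers of proposed and accepted transactions. We study the number of rejections,
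$$R_N=M_N-k_N.$$

Suppose that each of $P$ processors repeatedly fetches the current centers and $b$ points, and waits for its own verdicts before fetching again. Every such execution is an execution of Algorithm 1 with $W=Pb-1$. Conversely, every execution of Algorithm 1 can occur with $b=1$ and $P=W+1$.

## 2 Asynchronous OCC for Unsupervised Learning

### 2.1 DP-Means

The first assignment pass of DP-means [3] opens a center at any point farther than $\lambda$ from all current centers. It is Algorithm 1 with the symmetric relation
$$\Gamma(y)=\{x:\|x-y\|\le\lambda\}.$$
The norm may be replaced by any metric. If $\Gamma(y)$ is instead the closed neighborhood of a vertex in a graph, Algorithm 1 computes a greedy maximal independent set.

### 2.2 Facility Location

OFL [4, 1] seeks to minimize
$$J(\mathcal C)=\sum_x\min_{\mu\in\mathcal C}\|x-\mu\|^2+\lambda^2|\mathcal C|.$$
It opens a center at a point at distance $d$ from $\mathcal C$ with probability $\min\{1,d^2/\lambda^2\}$. Attach to each point an independent uniform **mark** in $(0,1)$. OFL is then Algorithm 1 on marked points, where
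$$(y,\zeta)\text{ covers }(x,\xi)\iff\|x-y\|^2\le\lambda^2\xi .$$
If the scheduler does not inspect the marks, a point proposed at distance $d$ and validated at distance $d^*$ is accepted with probability $\min\{d^*,\lambda\}^2/\min\{d,\lambda\}^2$. This is the validation rule of [1] with distances truncated at $\lambda$, as is needed to match the serial opening probability.

### 2.3 Symmetric Facility Location

The OFL relation ignores the mark of the center, and so is not symmetric. We define **symmetric OFL** by
$$(y,\zeta)\text{ covers }(x,\xi)\iff\|x-y\|^2\le\lambda^2\min\{\xi,\zeta\}.$$
The only additional state is one mark per center.

## 3 Analysis of Correctness and Scalability

Asynchrony does not affect serializability. Place each unproposed transaction at the time of its read, and each proposed transaction at the time of its validation. The serial algorithm, run in this order with the same marks, makes the same decisions.

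**Scalability.** Throughout, let $L=\ln(N/W)$. The terms $o(1)$ tend to zero as $N/W\to\infty$, uniformly in $W$, the covering relation, the distribution and the scheduler.

**Theorem 3.1 (DP-means scalability).** *For every symmetric covering relation, distribution and scheduler,*
$$\mathbf E[R_N]\le\left(\tfrac12+o(1)\right)W\ln^2(N/W).$$
*Conversely, for each $N$ and $W$ there are a scheduler and a finitely supported distribution on $\mathbb R$, with atoms more than $\lambda$ apart, for which DP-means has*
$$\mathbf E[R_N]\ge\left(\tfrac12-o(1)\right)W\ln^2(N/W).$$

The proofs are in Appendices B and C.1. The distributions in the lower bound satisfy the separation hypothesis of [1]. Thus removing the epochs raises the worst-case overhead on such data from at most $Pb$ to a quantity that grows with $N$. Dropping the separation hypothesis as well costs nothing more, even in the leading constant.

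The constant has a simple origin. At time $t$, many more than $W$ clusters of mass nearly $\ln(t/W)/t$ can still be unseen. Holding the first point from each of $W$ such clusters produces rejections at rate nearly $W\ln(t/W)/t$. The integral of this rate is $\frac12WL^2$.

The upper bound must rule out feedback. A scheduler can keep a point with many neighbors uncovered by arranging for those neighbors to be rejected, and can later use that point to cause further rejections. We show that the size of the region protected in this way is bounded by the number of earlier rejections. We then show that the rejections it later yields grow only as the square root of that size.

Without symmetry, the square root describes the whole execution.

**Theorem 3.2 (OFL scalability).** *Let $N\ge16W$. For every covering relation, distribution and scheduler,*
$$\mathbf E[R_N]=O\Big(\min\Big\{\sqrt{WN},\ \sqrt{WL\,\mathbf E[k_N]}+WL\Big\}\Big).$$
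*Conversely, there are a distribution in Euclidean space of dimension $O(\log N)$ and a scheduler that does not inspect the marks for which OFL has $\mathbf E[R_N]=\Omega(\sqrt{WN})$. All implied constants are absolute.*

The proofs are in Appendices A and C.2. Already with two processors, the worst cases of the two algorithms are about $\frac12\ln^2N$ and of order $\sqrt N$. The second upper bound shows that the master's total load is $(1+o(1))\mathbf E[k_N]$ whenever $\mathbf E[k_N]/(WL)\to\infty$.

The iid assumption can be replaced by a shuffle (Appendix D).

**Corollary 3.3 (Shuffled data).** *Let an arbitrary data set of size $N\ge16W$ be read in uniformly random order. Then $\mathbf E[R_N]=O(\sqrt{WN})$. If the relation is symmetric, then $\mathbf E[R_N]\le(\frac12+o(1))WL^2$. The lower bounds of Theorems 3.1 and 3.2 also hold for suitable fixed data sets.*

**Approximation.** Symmetric OFL satisfies the upper bound of Theorem 3.1. It also retains the logarithmic guarantee that [1] gives for OFL in adversarial order (Appendix E).

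**Proposition 3.4.** *For every data set of $N$ points in Euclidean space, symmetric OFL returns centers with*
$$\mathbf E[J(\mathcal C)]\le(18+\log_2N)\min_{\mathcal C'}J(\mathcal C').$$
*This holds even if the order and the schedule are chosen with knowledge of all the marks.*

## 4 Related work

The closest result is the bulk-synchronous bound of Pan et al. [1]. Later, Pan et al. [5] applied concurrency control to correlation clustering on arbitrary graphs. They analyze its speedup under bulk synchronization and evaluate asynchronous variants experimentally. Versaci and Pingali [6] study conflicts within random batches of speculative tasks. Moustafa [7] uses speculation and repair to reproduce a prescribed serial run of a DP-means variant, also in batches.

Alistarh et al. [8] show that a $k$-relaxed scheduler wastes $\mathrm{poly}(k)$ steps on random greedy maximal independent set. For a class of randomized incremental algorithms, Alistarh, Koval and Nadiradze [9] bound the expected number of aborts by $O(k^2(C+k)^2\log N)$, where each transaction overlaps at most $C$ others in total. Both works preserve a fixed priority order and assume a fairness condition on the scheduler. In our model the scheduler decides which of two conflicting proposals wins, and one proposal may overlap all the others.

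Our scheduler is a version of the bounded adversary of Guha and McGregor [10], which may also observe the state of the algorithm. Lang [11] determined the competitive ratio of online facility location against that adversary. Cohen et al. [12] study the cost of Meyerson's algorithm on adaptively generated points. These results concern the solution produced, rather than rejected work. We know of no earlier tight rejection bound for these algorithms under unbounded, data-dependent delays.

Several of our tools have familiar sources. Lemma A.1 uses short descriptions of adaptively chosen sets, as in sample compression [13] and the fingerprint method of Kleitman and Winston [14]. Lemma B.1 is a counterpart, under adversarial scheduling, of the degree-reduction lemma for random greedy independent sets [15]. Proposition 3.4 uses Meyerson's decomposition into rings [4]. Maximal independent sets have been used for parallel facility location before [16].

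## 5 Discussion

DP-means and OFL have nearly identical OCC implementations, and both remain serializable without epochs. Their worst-case overheads are nevertheless very different. Symmetry of the conflict rule is enough to guarantee a polylogarithmic number of rejections per pending proposal.

Three questions remain open. Our OFL lower bound uses logarithmic dimension, and the answer in fixed dimension may be smaller. We have not shown that symmetric OFL retains the constant-factor guarantee of OFL in random order. Finally, the features of BP-means, the third algorithm in [1], depend on the order of validation. It is therefore not described by a covering relation, and our bounds do not apply to it.

## A Proof of the general rejection bounds (Theorem 3.2)

All relations and random sets are assumed jointly measurable. Let $\mathcal C_t$ and $Q_t$ be the state at the end of step $t$. Let $\mathcal F_t$ be generated by $X_1,\dots,X_t$ and the scheduler's randomness.

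Write $U_t=\mathcal X\setminus\Gamma(\mathcal C_t)$. Appendices A and B use only the following properties of these sets:

> **(U)** The sets $U_t$ are decreasing, $U_t$ is $\mathcal F_t$-measurable and disjoint from $\Gamma(\mathcal C_t)$, and transaction $t$ is proposed exactly when $X_t\in U_{t-1}$.

For an interval $I$ of steps, $R(I)$ is the number of transactions $i\in I$ that are eventually rejected. For each rejected $i$, fix a **witness** $w(i)$, an accepted transaction whose point covers $X_i$ when $i$ is validated. The rejection is **forward** if $w(i)<i$ and **backward** if $w(i)>i$.

The witness is accepted after $i$ is read and before $i$ is validated. Hence the earlier of the two transactions is pending when the later one is read.

### A.1 Sets chosen in hindsight

The first lemma says that a union of sets, even one chosen after seeing the sample, cannot catch many sample points unless it is large or many sets were left out.

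**Lemma A.1.** *Let $(\mathcal G_i)_{i=0}^n$ be a filtration, and let $X_i\sim\nu$ be $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$. Let $S_1,\dots,S_m$ be random sets with deterministic release times $0\le r_1\le\dots\le r_m\le n$, where $S_a$ is $\mathcal G_{r_a}$-measurable. For an arbitrary random set $A\subseteq\{1,\dots,m\}$, put*
$$u=\nu\Big(\bigcup_{a\in A}S_a\Big),\qquad D=\#\{a\notin A:S_a\ne\emptyset\},$$
$$H=\#\{i:X_i\in S_a\text{ for some }a\in A\text{ with }r_a<i\}.$$
*Then, for $0<\eta\le1$,*
$$\mathbf E[H]\le e^{2/\eta}\,n\,\mathbf E[u]+\eta\,\mathbf E[D].$$

*Proof.* Let $\alpha=2/\eta$ and $\delta=e^{-\alpha}/n$. Given a string $\sigma\in\{0,1\}^m$, start with $V=\emptyset$ and process $a=1,\dots,m$ as follows. If $\nu(S_a\setminus V)\le\delta$, add $S_a$ to $V$. Otherwise read the next unused bit of $\sigma$, and add $S_a$ exactly when that bit is 1.

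Let $V_i^\sigma$ be the result after processing all $a$ with $r_a<i$. It is $\mathcal G_{i-1}$-measurable. Since $1+(e^\alpha-1)p\le\exp(e^\alpha p)$, the variable
$$\Psi_\sigma=\exp\Big(\alpha\sum_i\mathbf 1\{X_i\in V_i^\sigma\}-e^\alpha\sum_i\nu(V_i^\sigma)\Big)$$
has mean at most one. So does $\Psi=2^{-m}\sum_\sigma\Psi_\sigma$, and Jensen's inequality gives $\mathbf E[\ln\Psi]\le0$.

Fix an outcome, and run the procedure supplying the bit 1 exactly when $a\in A$. Each 1 adds a new part of $\bigcup_{a\in A}S_a$ of measure greater than $\delta$, and there are at most $D$ zeros. The number of bits read is therefore $q\le u/\delta+D$.

In this run every $S_a$ with $a\in A$ is added, and the final set has measure at most $u+\delta D$. A fraction $2^{-q}$ of all strings produce this run. Consequently
$$\ln\Psi\ \ge\ -q+\alpha H-e^\alpha n(u+\delta D)\ \ge\ \alpha H-2e^\alpha nu-2D .$$
Take expectations and divide by $\alpha$. ∎

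### A.2 Rejections inside a region

Let $I=(T,T']$ and let $Z$ be an $\mathcal F_T$-measurable set. Let $R_Z(I)$ count the rejected $i\in I$ such that $X_i\in Z$ and either the rejection is forward or $X_{w(i)}\in Z$.

**Lemma A.2.** *For each $0<\eta<1$ there is a constant $c_\eta$ such that*
$$\mathbf E[R_Z(I)]\le c_\eta\sqrt{W|I|\,\mathbf E[\nu(Z)]}+3W+\eta\,\mathbf E[R(I)].$$

*Proof.* Cut $I$ into $\lceil|I|/n\rceil$ blocks of length at most $n$, with $n$ to be chosen. For a block $B=(s,s']$, put
$$Z'=Z\cap U_s,\qquad\Delta=\nu(Z'\setminus U_{s'}).$$
At most $W$ transactions of $B$ are pending at the end of step $s'$. Every other rejected transaction of $B$ has a witness accepted by then.

We apply Lemma A.1 twice, with parameter $\eta/2$. Each time the sets have the form $\Gamma(X_j)\cap Z'$, and $A$ selects those $j$ accepted by the end of step $s'$. Thus $u\le\Delta$.

*Forward rejections.* Use the filtration $\mathcal F_s,\dots,\mathcal F_{s'}$. Release the sets for $j\in Q_s$ at the start, padded with empty sets to make $W$ in all. At step $j\in B$, release the set for $j$ if $j$ is proposed, and the empty set otherwise. Then $H$ counts all the remaining forward rejections in $Z$, and $D\le R(B)+2W$.

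*Backward rejections.* Start from $\mathcal F_s$ and reveal the points of $B$ in reverse order. On revealing $X_j$, release its set if $X_j\in Z'$, and the empty set otherwise. Then $H$ counts all the remaining backward rejections with both points in $Z$.

An index counted by $D$ is now rejected, still pending, or unproposed with $X_j\in Z'\setminus U_{j-1}$. The last event has probability $\mathbf E[\nu(Z'\setminus U_{j-1})]\le\mathbf E[\Delta]$. Hence $\mathbf E[D]\le\mathbf E[R(B)]+W+n\mathbf E[\Delta]$.

Altogether the block contributes at most $3e^{4/\eta}n\mathbf E[\Delta]+3W+\eta\mathbf E[R(B)]$ in expectation. The values $\Delta$ sum to at most $\nu(Z)$. With $z=\mathbf E[\nu(Z)]$, we obtain
$$\mathbf E[R_Z(I)]\le3e^{4/\eta}nz+3W(|I|/n+1)+\eta\,\mathbf E[R(I)].$$
If $z=0$, the lemma is trivial. Otherwise take $n=\lceil\sqrt{W|I|/z}\,\rceil\le2\sqrt{W|I|/z}$. ∎

### A.3 Proof of the upper bounds

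Every point proposed after step $T$ lies in $U_T$, so $R_{U_T}(I)=R(I)$. Lemma A.2 with $\eta=1/2$ gives
$$\mathbf E[R(I)]=O\Big(\sqrt{W|I|\,\mathbf E[\nu(U_T)]}+W\Big).\tag{1}$$
Taking $I=(0,N]$ proves the bound $O(\sqrt{WN})$.

For the other bound, apply (1) to $I=(T,\min\{2T,N\}]$ for the $O(L)$ values $T=W,2W,4W,\dots$ below $N$. The first $W$ transactions contribute at most $W$.

By monotonicity, $|I|\,\mathbf E[\nu(U_T)]$ is at most twice the expected number of proposals in $(T/2,T]$. These intervals are disjoint, so Cauchy–Schwarz gives
$$\mathbf E[R_N]=O\Big(\sqrt{WL\,(\mathbf E[k_N]+\mathbf E[R_N])}+WL\Big).$$
Solving for $\mathbf E[R_N]$ completes the proof. ∎

## B Proof of the sharp upper bound (Theorem 3.1)

Assume that the relation is symmetric, and fix $0<\varepsilon\le1/8$. For an integer $T$ with $W/\varepsilon\le T\le N$, put
$$\ell=\ln\frac TW,\qquad m=\lceil T\ell\rceil,\qquad\theta=\frac{\ln((T+m)/W)}{(1-4\varepsilon)T},\qquad\Phi=W+\mathbf E\big[R((\varepsilon T,T])\big].$$

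### B.1 Degree reduction outside a protected region

**Lemma B.1.** *There is a random set $Z\subseteq U_T$, determined by $\mathcal F_T$ and auxiliary randomness independent of the execution, with the following properties. Define*
$$\deg(y)=\nu\big((\Gamma(y)\cap U_T)\setminus Z\big),\qquad\mathcal E=\int_{U_T}\deg(y)\,\mathbf 1\{\deg(y)>\theta\}\,d\nu(y).$$
*Then:*

*(a) $\deg(X_j)\le\theta$ for every $j\in Q_T$ with $X_j\notin\Gamma(\mathcal C_T)$;*

*(b) $m\,\mathbf E[\mathcal E]\le\mathbf E[\nu(Z)]$;*

*(c) $T\,\mathbf E[\nu(Z)]=O_\varepsilon(\Phi)$.*

*Proof.* Draw auxiliary iid points $Y_1,\dots,Y_m\sim\nu$. Starting with $Z=\emptyset$, examine first the points $X_j$ with $j\in Q_T$, and then $Y_1,\dots,Y_m$. **Select** the examined point $y$ if
$$y\notin\Gamma(\mathcal C_T)\quad\text{and}\quad\nu\big((\Gamma(y)\cap U_T)\setminus Z\big)>\theta .$$
When $y$ is selected, add $\Gamma(y)\cap U_T$ to $Z$. Part (a) is immediate.

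For (b), let $\mathcal E_a$ be the value of $\mathcal E$ computed from the current $Z$ just before $Y_a$ is examined. The conditional expected increase of $\nu(Z)$ at $Y_a$ is at least $\mathcal E_a$. Since $Z$ only grows, $\mathcal E_a\ge\mathcal E$. Sum over $a$.

For (c), let $I^-=(\varepsilon T,T]$. Let $S$ be a fixed subset of the $T+m$ indices of $X_1,\dots,X_T,Y_1,\dots,Y_m$, and let $\Gamma_S$ be the set covered by the corresponding points. Put
$$h_S=\sum_{i\in I^-\setminus S}\mathbf 1\{X_i\in\Gamma_S\cap U_{i-1}\},\qquad\Lambda_S=\sum_{i\in I^-\setminus S}\nu(\Gamma_S\cap U_{i-1}).$$
For $i\notin S$, the point $X_i$ is independent of $\mathcal F_{i-1}$ together with the points indexed by $S$. Since $1-(1-\varepsilon)r\le e^{-(1-\varepsilon)r}$, the variable
$$\Psi_S=\varepsilon^{h_S}e^{(1-\varepsilon)\Lambda_S}$$
has mean at most one.

Let $p=W/(T+m)\le1/2$, and form the mixture
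$$\Psi=\sum_Sp^{|S|}(1-p)^{T+m-|S|}\,\Psi_S.$$
Then $\mathbf E[\ln\Psi]\le0$. Since $(1-p)^{T+m}\ge e^{-2W}$, we have, simultaneously for all $S$,
$$\ln\Psi\ge(1-\varepsilon)\Lambda_S-h_S\ln(1/\varepsilon)-|S|\ln(1/p)-2W.\tag{2}$$

Now take $S$ to index the selected points, so that $Z=\Gamma_S\cap U_T$. We bound the three random terms.

- At most $W\le\varepsilon T$ selected points are data points. Thus $\Lambda_S\ge(1-2\varepsilon)T\nu(Z)$.
- Each selection adds measure greater than $\theta$. Thus $|S|\ln(1/p)\le(1-4\varepsilon)T\nu(Z)$.
- A transaction counted by $h_S$ is proposed, and its point is covered by a selected point $y$. By symmetry it also covers $y$. Since $y\notin\Gamma(\mathcal C_T)$, the transaction has not been accepted by the end of step $T$. Thus $h_S\le R(I^-)+W$.

Substituting in (2) and taking expectations gives
$$\varepsilon T\,\mathbf E[\nu(Z)]\le\Phi\ln(1/\varepsilon)+2W,$$
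which proves (c). ∎

### B.2 Rejections in one interval

**Lemma B.2.** *If $I=(T,T']$ with $T'\le\min\{2T,N\}$, then*
$$(1-\varepsilon)\,\mathbf E[R(I)]\le(1+\varepsilon)W\theta|I|+O_\varepsilon\big(\sqrt{W\Phi}+\Phi/\ell\big).$$

*Proof.* Take $Z$ from Lemma B.1, and adjoin the auxiliary points to the filtration. Enlarge $Z$ to
$$Z^+=Z\cup\{y\in U_T:\nu(\Gamma(y)\cap Z)>\varepsilon\theta\}.$$
By symmetry,
$$\varepsilon\theta\,\nu(Z^+\setminus Z)\le\int_{U_T\setminus Z}\nu(\Gamma(y)\cap Z)\,d\nu(y)=\int_Z\deg(y)\,d\nu(y)\le\theta\nu(Z)+\mathcal E .$$
Since $m\theta\ge1$, parts (b) and (c) give $T\mathbf E[\nu(Z^+)]=O_\varepsilon(\Phi)$. As $\Phi\ge W$, Lemma A.2 gives
$$\mathbf E[R_{Z^+}(I)]\le\varepsilon\,\mathbf E[R(I)]+O_\varepsilon(\sqrt{W\Phi}).\tag{3}$$

At most $W$ transactions are pending at the end of step $T'$. Consider a rejected $i\in I$ that is neither among these nor counted by $R_{Z^+}(I)$. Write $\{i,w(i)\}=\{j,t\}$ with $j<t$. Then $t\in I$ and $j\in Q_{t-1}$, and by symmetry $X_t\in\Gamma(X_j)\cap U_T$. Also $X_j\notin\Gamma(\mathcal C_T)$, because $j$ is either proposed or accepted after step $T$.

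If the rejection is forward, then $X_t\notin Z^+$. If it is backward, then $X_t\notin Z^+$ or $X_j\in U_T\setminus Z^+$. In both cases $X_t\in\Gamma^*(X_j)$, where
$$\Gamma^*(y)=\begin{cases}\Gamma(y)\cap U_T&\text{if }y\in U_T\setminus Z^+,\\(\Gamma(y)\cap U_T)\setminus Z&\text{otherwise.}\end{cases}$$
By the definition of $Z^+$, we have $\nu(\Gamma^*(y))\le\deg(y)+\varepsilon\theta$ for every $y$.

Different rejections give different pairs $(j,t)$. Conditioning on $\mathcal F_{t-1}$, the expected number of these pairs is at most
$$\sum_{t\in I}\mathbf E\Bigg[\sum_{j\in Q_{t-1},\ X_j\notin\Gamma(\mathcal C_T)}\big(\deg(X_j)+\varepsilon\theta\big)\Bigg].$$
The terms with $\deg(X_j)\le\theta$, together with all the terms $\varepsilon\theta$, contribute at most $(1+\varepsilon)W\theta|I|$.

By (a), every other term has $j\in I$, and therefore $X_j\in U_T$. Each such $X_j$ is independent of $\mathcal F_T$ and appears for at most $|I|$ values of $t$. These terms contribute at most
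$$|I|^2\,\mathbf E[\mathcal E]\le T^2\,\mathbf E[\nu(Z)]/m=O_\varepsilon(\Phi/\ell).$$
Adding (3) and the $W$ pending transactions proves the lemma. ∎

### B.3 Summing over intervals

Let $L$ be large. Put $T_0=\lceil WL\rceil$ and $T_{k+1}=\min\{N,\lceil(1+\varepsilon)T_k\rceil\}$. There are $O_\varepsilon(L)$ intervals $I_k=(T_k,T_{k+1}]$, and $T_{k+1}\le(1+2\varepsilon)T_k$. Let $\ell_k,\theta_k,\Phi_k$ be the parameters at $T=T_k$.

Since $\ell_k\ge\ln L$, we have, uniformly in $k$,
$$\theta_k\le\frac{\ell_k+\ln(\ell_k+2)}{(1-4\varepsilon)T_k}=\frac{(1+o(1))\,\ell_k}{(1-4\varepsilon)T_k}.$$
Moreover,
$$\sum_k\frac{\ell_k|I_k|}{T_k}\le(1+2\varepsilon)\int_W^N\frac{\ln(t/W)}t\,dt=(1+2\varepsilon)\frac{L^2}2 .$$

Write $\rho=\mathbf E[R_N]$. Each step belongs to $O_\varepsilon(1)$ of the intervals $(\varepsilon T_k,T_k]$, so $\sum_k\Phi_k=O_\varepsilon(\rho+WL)$. Summing Lemma B.2 and using Cauchy–Schwarz,
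$$(1-\varepsilon)\rho\le T_0+(1+o(1))\frac{(1+\varepsilon)(1+2\varepsilon)}{1-4\varepsilon}\cdot\frac{WL^2}2+O_\varepsilon\Big(\sqrt{WL(\rho+WL)}+\frac{\rho+WL}{\ln L}\Big).$$
The last term is at most $(\varepsilon+o(1))\rho+O_\varepsilon(WL)$. Move its multiple of $\rho$ to the left, let $L\to\infty$, and then let $\varepsilon\to0$. This gives $\rho\le(\frac12+o(1))WL^2$. ∎

## C Proof of the lower bounds

### C.1 Proof of Theorem 3.1 for separated clusters

Fix $0<\varepsilon\le1/8$ and let $L$ be large. Put $t_0=\lceil We^{\varepsilon L}\rceil$ and $t_k=\lceil(1+\varepsilon)t_{k-1}\rceil$. Let $K=O_\varepsilon(L)$ be the last index with $t_K\le N$. Stage $k$ is the interval $(t_{k-1},t_k]$, and $n_k$ is its length.

**The distribution.** For $1\le k\le K$, class $k$ consists of $\lfloor1/(K\pi_k)\rfloor$ atoms, each of mass
$$\pi_k=(1-\varepsilon)\frac{\ln(t_k/W)}{t_k}.$$
One further atom carries the remaining mass. Place the atoms on a line, $2\lambda$ apart. For large $L$ we have $\pi_kn_k\ge1$.

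**The scheduler.** During stage $k$, hold the first draw of any atom in class $k$, provided fewer than $W$ proposals are being held. When a held atom is drawn again, validate both proposals, which causes one rejection. Validate all other proposals immediately, and validate all held proposals at the end of the stage.

**The analysis.** Let $f$ be the number of atoms in class $k$ still undrawn at time $t_k$, and let $x=t_k/W$. Since $t_k\pi_k^2\to0$,
$$\mathbf E[f]=(1+o(1))\frac{Wx^\varepsilon}{(1-\varepsilon)K\ln x}.$$
As $e^{\varepsilon L}\le x\le e^L$, the ratio $g=\mathbf E[f]/(2W)$ tends to infinity uniformly in $k$. The events that different atoms are undrawn are negatively correlated, so $\operatorname{Var}f\le\mathbf E[f]$. Chebyshev's inequality gives $\Pr(f<gW)=o(1)$.

Just before step $t$ of the stage, let $h_t$ be the number of held proposals, and let $f_t\ge f$ be the number of undrawn atoms in the class. The expected number of rejections in the stage is
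$$\pi_k\sum_t\mathbf E[h_t]\le\pi_kn_kW.$$
The number of proposals put on hold exceeds the number of rejections by at most $W$. At step $t$, one is put on hold with conditional probability $\pi_kf_t\mathbf 1\{h_t<W\}$. Therefore
$$\pi_kgW\sum_t\Pr(h_t<W,\ f_t\ge gW)\le\pi_kn_kW+W\le2\pi_kn_kW.$$
It follows that
$$\sum_t\Pr(h_t<W)\le2n_k/g+n_k\Pr(f<gW)=o(n_k).$$
The stage thus yields $(1-o(1))W\pi_kn_k$ rejections in expectation. Finally,
$$\sum_k\pi_kn_k\ge\frac{1-\varepsilon}{1+2\varepsilon}\int_{t_0}^{t_K}\frac{\ln(t/W)}t\,dt=\frac{1-\varepsilon}{1+2\varepsilon}\,(1-\varepsilon^2-o(1))\,\frac{L^2}2 .$$
Since $\varepsilon$ is arbitrary, the lower bound follows. ∎

### C.2 Proof of Theorem 3.2 for OFL

Scale so that $\lambda=1$. Put $K=\lceil\sqrt{N/W}\rceil$ and $n=KW$.

**The distribution.** By the Gilbert–Varshamov bound, for some $d=O(\log N)$ there are $2N$ vectors in $\{\pm1\}^d$ with pairwise Hamming distances at least $d/3$. Scale them to have squared norm $3/4$, so that their pairwise distances are at least 1. Call these points **leaves**, the origin their **hub**, and the whole configuration a **star**.

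Take $K$ translated stars and one extra point, at mutual distances greater than 1. Give each hub mass $1/(4N)$, each leaf mass $1/(4NK)$, and the extra point the remaining mass.

**The scheduler.** Divide time into stages of length $2n$. There are at least $\frac18\sqrt{N/W}$ complete stages. In the first half of each, wait for a proposal at a hub that is not yet a center. The first such proposal is held and starts an **episode**.

During the episode, hold every proposal from that star. End the episode when $W$ further proposals from the star have arrived or $n$ further steps have passed. Then validate the hub, followed by the others. All other proposals are validated immediately. At most $W$ proposals remain pending at the end of any step.

**An episode starts with constant probability.** The expected number of hubs drawn before a given stage is at most $K/4$. With probability at least $1/2$, therefore, at least $K/2$ hubs are not centers when it begins.

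Such a hub has squared distance at least $3/4$ from every center, so it is proposed whenever it is drawn with mark below $3/4$. Until an episode starts, each step in the first half of the stage starts one with probability at least $3K/(32N)$. Since $nK\ge N$, the stage has an episode with probability at least $\frac12(1-e^{-3/32})$.

**An episode causes $\Omega(W)$ rejections.** The held hub is accepted, because no center is added to its star while it waits. Any further proposal at the hub is therefore rejected.

A leaf that is already a center is never proposed. Any other leaf of the star is proposed whatever its mark, and is rejected if that mark is at least $3/4$. Thus each further proposal in the episode is rejected with conditional probability at least $1/4$.

At least $N$ leaves of the star are not centers, and they have total mass at least $1/(4K)$. The number of further proposals therefore stochastically dominates $\min\{W,Y\}$, where $Y\sim\mathrm{Bin}(n,1/(4K))$ has mean $W/4$. Using $\min\{W,Y\}\ge Y-Y^2/(4W)$,
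$$\mathbf E[\min\{W,Y\}]\ge\frac W4-\frac1{16}-\frac W{64}\ge\frac W8 .$$
Each stage contributes $\Omega(W)$ expected rejections, for a total of $\Omega(\sqrt{WN})$. ∎

## D Proof of the extension to shuffled data (Corollary 3.3)

For the upper bounds, condition on the marks, if there are any. Let $\nu$ be uniform on the $N$ labeled items, and draw $N'=N\lceil L\rceil$ items with replacement. Their first occurrences form the beginning of a uniformly random order.

Run the given scheduler on these first occurrences. Do nothing on a repeated item, and validate all remaining proposals at step $N'$. This process satisfies (U), with $U_t$ the set of items that are neither covered nor already drawn.

The expected number of items never drawn is at most $Ne^{-L}=W$. At most $W$ proposals are pending before the final forced validations. The execution on the full shuffle therefore has, in expectation, at most $2W$ more rejections than this simulation.

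For a symmetric relation, apply Appendix B and note that $\ln(N'/W)=(1+o(1))L$. For a general relation, apply (1) to each interval $(jN,(j+1)N]$. Since $\mathbf E[\nu(U_{jN})]\le e^{-j}$, the sum is $O(\sqrt{WN}+WL)=O(\sqrt{WN})$.

For the lower bounds, condition the iid examples on the multiset of sampled locations. The order is then uniform, and some multiset attains at least the unconditional expectation. ∎

## E Proof of the approximation bound (Proposition 3.4)

Scale so that $\lambda=1$. Under every order and schedule, each point is covered by a final center, and no two centers cover one another. We use only these two facts.

Fix a cluster of an optimal solution, with center $o$ and $n$ points. For its points, write $s_x=\|x-o\|^2$ and $S=\sum_xs_x$, and let $\xi_x$ be the mark of $x$. The cluster contributes $S+1$ to the optimum.

**Service cost.** Every $x$ has a center within squared distance $\xi_x$. Hence
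$$\operatorname{dist}(o,\mathcal C)^2\le2\min_x(s_x+\xi_x).$$
At least $n/2$ points have $s_x\le2S/n$, and the smallest of their marks has mean at most $2/n$. Therefore $\mathbf E[\operatorname{dist}(o,\mathcal C)^2]\le4(S+1)/n$. The expected service cost of the cluster is at most
$$2S+2n\,\mathbf E[\operatorname{dist}(o,\mathcal C)^2]\le10S+8.$$

**Opening cost.** Let $r_x$ be the smallest number $2^j/n$, with $j\ge0$ an integer, that is at least $4s_x$. Then $r_x\le8s_x+1/n$, so the expected number of points with $\xi_x<r_x$ is at most $8S+1$.

Any two remaining points with the same value $r$ cover one another, because
$$\|x-y\|^2\le2s_x+2s_y\le r\le\min\{\xi_x,\xi_y\}.$$
At most one of them is a center. Only values $r<1$ occur among these points, and there are at most $1+\log_2N$ such values.

The expected total cost of the cluster is at most $18S+10+\log_2N\le(18+\log_2N)(S+1)$. Summing over the clusters proves the proposition. ∎
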